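\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Pow}}

\begin{document}

\title{Finite-Sample Accuracy of the Normal Proxy for Bayesian A/B Tests with Many Dependent Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hagar and Stevens design Bayesian A/B tests by means of a theorem about a normal proxy to the joint sampling distribution of $K$ posterior probabilities. We prove a finite-sample theorem about the exact posterior probabilities, in which $K$ may grow exponentially in a power of the sample size $n$. Suppose that the experimental units are independent and identically distributed, each metric has a smooth and correctly specified model of bounded dimension with bounded scores, and the hypotheses are one-sided. For decision thresholds between $1/(Kn)$ and $1-1/(Kn)$, the proxy then reproduces the joint distribution function, the false discovery rate (FDR) and average power with error $O\{n^{-1/2}\log^{5/2}(Kn)\log n\}$, whatever the dependence between the metrics. The exponent $5/2$ falls to $3/2$ if the eigenvalues of their correlation matrix are bounded away from zero. For the FDR, neither exponent can be lowered. With larger exponents, the theorem covers sub-exponential scores and equivalence tests whose discovery regions are not too short. It also gives an error bound for designs chosen by simulation at a single sample size.
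\end{abstract}

\section{Introduction}\label{sec:intro}

An online controlled experiment, or A/B test, usually records many metrics on the same users. These metrics can be strongly dependent, since one outcome may be a prerequisite for another and several metrics may summarize the same behaviour. In a Bayesian analysis, a discovery is declared for a metric when the posterior probability of its hypothesis reaches a decision threshold. The designer must choose the sample size and the thresholds so that the false discovery rate (FDR) of \citet{bh} is small and average power is large. Both criteria are determined by the joint sampling distribution of the posterior probabilities, which is expensive to simulate at many sample sizes.

Several methods reduce this expense with large-sample theory \citep{golchi,hs25,gentile}. Our starting point is \citet{hs23}, who consider $K$ metrics jointly. They replace the posterior and the sampling distribution of its centre by normal distributions. Their main theorem expresses each of the resulting proxy probabilities as an explicit curve in the sample size $n$ and finds the limiting slope of its logit. The theorem concerns the proxy alone. Their argument linking it to the exact posterior probabilities is asymptotic, holds $K$ fixed and gives no rate.

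The natural tools for large $K$ are central limit theorems over rectangles. For bounded summands with a well-conditioned covariance matrix, \citet{cck} obtained the rate $n^{-1/2}(\log K)^{3/2}\log n$, and \citet{aronow} removed the factor $\log n$. For unrestricted covariance matrices, \citet{gao} reached $n^{-1/3}$ and \citet{lopes} reached $n^{-1/2}$, both up to logarithms; see also \citet{cckk} and the preprint arXiv:2612.19649. These results apply to the family-wise error rate of one-sided tests. They do not directly apply to the FDR, which is the expectation of a ratio of two counts. Related work treats a given order statistic \citep{kozbur,ding}, extreme exceedances under restrictions on dependence \citep{hall}, and the false discovery proportion of statistics that are exactly normal \citep{fan}.

In this paper, we bound the error of the proxy for the joint distribution function, the FDR and average power of the exact posterior probabilities. Under the regularity conditions in Appendix A, the bound is $n^{-1/2}$ times a power of $\log(Kn)$, with no restriction on dependence. For one-sided hypotheses and bounded scores, we also determine how many metrics the proxy can accommodate. Up to powers of $\log n$, its FDR is uniformly accurate until $\log K$ reaches $n^{1/5}$ under arbitrary dependence, and until $\log K$ reaches $n^{1/3}$ if the correlation matrix is well conditioned. We are not aware of an earlier result of this kind for the FDR.

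Section \ref{sec:prelim} defines the operating characteristics and recalls the proxy. Section \ref{sec:proxy} states the main theorem, and Section \ref{sec:power} applies it to design. In Section \ref{sec:ex}, an example with binary metrics supplies the lower bounds. Section \ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Set-Up}

The data are $n\ge3$ independent and identically distributed units $Y_1,\dots,Y_n$. A unit may be one user with a randomized group label. Under fixed allocation, it is a block with set numbers of users from groups A and B, such as a pair.

Metric $k\in[K]=\{1,\dots,K\}$ is analyzed with a model $f_k(\cdot\,;\eta_k)$ for a component $Y_{ik}$ of $Y_i$ and a prior for $\eta_k$. Its target of inference is $\theta_k=g_k(\eta_k)$, and true values carry the superscript $0$. The components of $Y_i$ may overlap and may be dependent in any way. In particular, taking $Y_{ik}=Y_i$ with a common model and prior gives a joint analysis of all metrics. The hypotheses and their exact posterior probabilities are
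\[
H_{1,k}:\theta_k\in(\delta_{L,k},\delta_{U,k}),\qquad P_k^{(n)}=\Pr(H_{1,k}\mid Y_{1k},\dots,Y_{nk}).
\]
A hypothesis is \emph{one-sided} if exactly one endpoint is finite and \emph{two-sided} if both are finite, as in an equivalence test. We exclude the trivial case with no finite endpoint.

Given thresholds $\bg=(\gamma_1,\dots,\gamma_K)$, the set of discoveries is $\cD=\{k:P_k^{(n)}\ge\gamma_k\}$. Let $\cN$ be the set of $k$ for which $H_{1,k}$ is false. The FDR and average power are
\begin{equation}\label{eq:oc}
\FDR=\E\frac{|\cD\cap\cN|}{\max\{|\cD|,1\}},\qquad
\Pow=\E\frac{|\cD\setminus\cN|}{\max\{K-|\cN|,1\}}.
\end{equation}
Their Bayesian versions are the averages of \eqref{eq:oc} over a design distribution $\Psi$ on data generation processes.

\subsection{The Normal Proxy}

Let $\cI_k$ be the Fisher information of one unit for metric $k$. With all derivatives evaluated at $\eta_k^0$, define
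\[
\sigma_k^2=\nabla g_k^\top\cI_k^{-1}\nabla g_k,\qquad
\psi_k(Y_i)=\sigma_k^{-1}\nabla g_k^\top\cI_k^{-1}\nabla\log f_k(Y_{ik};\eta_k^0).
\]
The variables $\psi_k(Y_i)$ have mean zero and variance one. Let $\Sigma$ be their correlation matrix, which may be singular, and let $Z\sim N(0,\Sigma)$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put
\begin{equation}\label{eq:curve}
p_k^{(n)}(x)=\Phi\{a_k(\delta_{U,k})\sqrt n-x\}-\Phi\{a_k(\delta_{L,k})\sqrt n-x\},\qquad a_k(\delta)=\frac{\delta-\theta_k^0}{\sigma_k}.
\end{equation}
The proxy to $\{P_k^{(n)}\}_{k=1}^K$ is $\{p_k^{(n)}(Z_k)\}_{k=1}^K$. For a joint analysis, this is the representation in Theorem 1(a) of \citet{hs23}. Part (b) of their theorem states that the derivative in $n$ of the logit of \eqref{eq:curve} tends to $\pm\frac12\min\{a_k(\delta_{L,k})^2,a_k(\delta_{U,k})^2\}$. We work with the curves themselves and do not need this limit. We write $\FDR^*$ and $\Pow^*$ for the values of \eqref{eq:oc} computed from the proxy.

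\section{Accuracy of the Proxy to the Joint Sampling Distribution}\label{sec:proxy}

The conditions in Appendix A involve a constant $M$ and a family of testing constants. Throughout, $C$ and $c$ are positive constants that depend only on these and may change between appearances. They do not depend on $n$, $K$, $\Sigma$, the thresholds or the endpoints of the hypotheses.

Fix $\lambda\ge\log(Kn)$. The proxy makes a discovery for metric $k$ when $Z_k$ lies in the interval
\[
J_k=\{x:p_k^{(n)}(x)\ge\gamma_k\}.
\]
We call $\bg$ \emph{admissible} if $e^{-\lambda}\le\gamma_k\le1-e^{-\lambda}$ for every $k$ and if, for each two-sided hypothesis, both $J_k$ and $(a_k(\delta_{L,k})\sqrt n,a_k(\delta_{U,k})\sqrt n)$ have length at least $1/M$. For $\gamma_k\ge1/2$, the length requirement only excludes thresholds near or above the maximum of $p_k^{(n)}$.

\begin{theorem}\label{thm1}
Let the conditions in Appendix A hold, let $\lambda\ge\log(Kn)$, and put
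\[
\Delta=\frac{\lambda^{\kappa}\log n}{\sqrt n}.
\]
Here $\kappa=5/2$ if the scores are bounded and all hypotheses are one-sided. Add $1$ to $\kappa$ if the scores are not bounded, and add $3/2$ if some hypothesis is two-sided. In each case, subtract $1$ if all eigenvalues of $\Sigma$ are at least $1/M$. For every admissible $\bg$,
\begin{enumerate}
\item[(a)] $\bigl|\PP\{P_k^{(n)}<\gamma_k\text{ for all }k\in T\}-\PP\{p_k^{(n)}(Z_k)<\gamma_k\text{ for all }k\in T\}\bigr|\le C\Delta$ for every $T\subseteq[K]$;
\item[(b)] $|\FDR-\FDR^*|\le C\Delta$ and $|\Pow-\Pow^*|\le C\Delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. The theorem shows that the curves \eqref{eq:curve} describe the exact posterior probabilities, jointly and at finite sample sizes. It is uniform in the effect sizes $a_k$, so it includes the effects of order $n^{-1/2}$ that arise when power is held at a fixed target. If the assumptions hold with the same constants for $\Psi$-almost every data generation process, integration gives the same bounds for the Bayesian FDR and average power. Part (a) with $T=\cN$ covers the family-wise error rate.

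The main difficulty is the FDR. For one-sided hypotheses, a bound of the type in (a) also follows by combining Lemma \ref{lem:post} below with the results for rectangles cited in Section \ref{sec:intro}, and we do not claim that our exponent is optimal there. To treat the FDR, we use the fact that adding a discovery to $a$ existing ones changes the false discovery proportion by at most $1/(a+1)$. Its sensitivity is therefore dominated by that of the harmonic number $1+1/2+\dots+1/|\cD|$. After smoothing, the gradients of both quantities are combinations of the same log-concave functions. Log-concavity bounds their Taylor remainders from above. The lower bounds involve an additional term, which telescopes as the observations are replaced one at a time by normal vectors.

\section{Assessment of the FDR and Power from One Sample Size}\label{sec:power}

The distribution of $Z$ does not depend on $n$. One simulation can therefore serve every candidate sample size. Algorithm \ref{alg} uses standardized posterior medians at a single size $n_0$ in place of $Z$. It requires the marginal scales $\sigma_k$, which also enter the slopes used by \citet{hs23}, but it does not require $\Sigma$. Its input includes a finite set $\mathcal G$ of candidate designs $(n,\bg)$, a bound $q$ on the Bayesian FDR and a target $1-\beta$ for average power.

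\begin{algorithm}[ht]
\caption{Choice of a Design from Simulations at One Sample Size}\label{alg}
\begin{algorithmic}[1]
\For{$r=1,\dots,m$, independently}
\State Draw a data generation process from $\Psi$ and simulate $n_0$ units from it
\State For each $k$, find a posterior median $\tilde\theta_k$ and set $\hat X_k=\sqrt{n_0}(\tilde\theta_k-\theta_k^0)/\sigma_k$
\State For each $(n,\bg)\in\mathcal G$, evaluate the two ratios in \eqref{eq:oc} with $\{k:p_k^{(n)}(\hat X_k)\ge\gamma_k\}$ in place of $\cD$
\EndFor
\State Estimate the Bayesian FDR and average power of each candidate by averaging over $r$
\State Among candidates with estimated FDR $\le q$ and power $\ge1-\beta$, if any, return one with the smallest $n$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor1}
Let $n_0$ and all candidate sample sizes lie in $[n_-,n_+]$, where $n_-\ge3$, and let $\lambda\ge\log(Kn_+)$. Suppose that, $\Psi$-almost surely, the assumptions of Theorem \ref{thm1} hold with the same constants and the same $\kappa$, and every candidate is admissible. For $\zeta\in(0,1)$, put
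\[
\epsilon=\frac{C\lambda^\kappa\log n_+}{\sqrt{n_-}}+\sqrt{\frac{\log(4|\mathcal G|/\zeta)}{2m}}.
\]
With probability at least $1-\zeta$, the following statements both hold.
\begin{enumerate}
\item[(a)] Any design returned by Algorithm \ref{alg} has Bayesian FDR at most $q+\epsilon$ and average power at least $1-\beta-\epsilon$.
\item[(b)] If some candidate has Bayesian FDR at most $q-\epsilon$ and average power at least $1-\beta+\epsilon$, then the algorithm returns a design whose sample size is no larger than that candidate's.
\end{enumerate}
\end{corollary}

The proof is in Appendix C. The operating characteristics in this corollary are those of the exact Bayesian analysis. Corollary 1 of \citet{hs23} is a limit statement for an algorithm that uses two sample sizes. The bound here holds for finite $n$, $K$ and $m$, and it accounts for the selection of the design.

\section{Binary Metrics Example}\label{sec:ex}

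Let each unit be a pair of users, one from each group, and let metric $k$ be binary with success probabilities $\eta_k=(\pi_{A,k},\pi_{B,k})$. Take independent beta priors, and let $\theta_k$ be either the lift $\pi_{B,k}/\pi_{A,k}-1$ or the log ratio $\log(\pi_{B,k}/\pi_{A,k})$. Suppose that the true probabilities lie in a fixed compact subset of $(0,1)$ and the prior parameters in a fixed compact subset of $(0,\infty)$. Then conditions (A1) and (A2) in Appendix A hold with bounded scores, and (A3) follows from Hoeffding's inequality for the sample proportions.

This setting includes the Optimizely example of \citet{hs23}. Under their Dirichlet priors, each marginal success probability has the beta posterior determined by its own counts. For one-sided hypotheses, Theorem \ref{thm1} applies with $\kappa=5/2$ however the outcomes are related. The next result shows that binary metrics already give the worst case.

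\begin{theorem}\label{thm2}
There are absolute constants $c>0$ and $K_0$ with the following property. For all $K\ge K_0$ and $n\ge3$, there are experiments of the above type, with all success probabilities equal to $1/2$, uniform priors, one-sided hypotheses and thresholds in $[1/2,1-1/(Kn)]$, such that
\begin{enumerate}
\item[(a)] in the first, $|\FDR-\FDR^*|\ge c\min\{1,(\log K)^{5/2}/\sqrt n\}$;
\item[(b)] in the second, $\Sigma$ is the identity and $|\FDR-\FDR^*|\ge c\min\{1,(\log K)^{3/2}/\sqrt n\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. Take $\lambda=\log(Kn)$ and $K\ge n$. For bounded scores and one-sided hypotheses, Theorems \ref{thm1} and \ref{thm2} then determine the worst-case error in the FDR up to a factor of order $\log n$. Under arbitrary dependence, the error vanishes if $\log K=o\{n^{1/5}/(\log n)^{2/5}\}$ and need not vanish if $\log K$ is of order $n^{1/5}$. If $\Sigma$ is well conditioned, the corresponding orders are $n^{1/3}/(\log n)^{2/3}$ and $n^{1/3}$.

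\section{Discussion}\label{sec:disc}

We have replaced a limit statement about a proxy by finite-sample bounds for the exact posterior probabilities. The price is a stronger set of regularity conditions than a qualitative Bernstein--von Mises theorem needs, including exponential moments. We have not tracked the constants, so the results give rates and do not give a numerical certificate for a particular design.

Several questions remain. A factor $\log n$ separates our upper and lower bounds, and we do not claim that the exponents for unbounded scores or two-sided hypotheses are optimal. The experiment in Theorem \ref{thm2}(a) tests each outcome many times with unequal thresholds, so the worst case may be milder when a common threshold is required. Finally, the lower bounds concern the proxy \eqref{eq:curve}. A proxy with higher-order corrections could accommodate more metrics.

\appendix

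\section{Conditions for Theorem \ref{thm1}}

There are constants $M\ge1$ and $\{c_r>0:r>0\}$ such that the following hold for every $k$.
\begin{enumerate}
\item[(A1)] The density of $Y_{ik}$ is $f_k(\cdot\,;\eta_k^0)$. The parameter space has dimension at most $M$ and contains the ball of radius $1/M$ about $\eta_k^0$. On this ball, $\log f_k(y;\cdot)$ is three times continuously differentiable, and its partial derivatives of orders one to three are bounded in absolute value by a function $e_k(y)$ with $\E\exp\{e_k(Y_{ik})/M\}\le2$. At $\eta_k^0$, the score has mean zero and covariance $\cI_k$, the expected Hessian is $-\cI_k$, and the eigenvalues of $\cI_k$ are at least $1/M$.
\item[(A2)] The prior is proper. On the same ball, it has a density that is at least $1/M$ and has an $M$-Lipschitz logarithm. There $g_k$ has continuous first and second derivatives bounded by $M$, and $|\nabla g_k(\eta_k^0)|\ge1/M$.
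\item[(A3)] For every $r>0$ and $n$, there is a test of $\eta_k=\eta_k^0$ against $|\eta_k-\eta_k^0|>r$, based on $Y_{1k},\dots,Y_{nk}$, whose error probabilities are all at most $e^{-c_rn}/c_r$.
\end{enumerate}
We say that the \emph{scores are bounded} if $|\nabla\log f_k(Y_{ik};\eta_k^0)|\le M$ almost surely for every $k$.

\section{Proof of Theorem \ref{thm1}}

The quantities being compared lie in $[0,1]$, so we may assume that $\Delta\le c$. Then $n$ is large and $\lambda^3/n$ is small. Put $X_k=n^{-1/2}\sum_i\psi_k(Y_i)$. For a family $J=(J_1,\dots,J_K)$ of closed intervals, let $D_J(x)=\{k:x_k\in J_k\}$. Let $J^u$ be the family in which every finite endpoint is moved outwards by $u$, or inwards if $u<0$.

\subsection{Linearization of the posterior}

The first lemma is a Laplace expansion in the tradition of \citet{johnson}, with the testing argument of \citet{schwartz} for distant parameter values. We express the error as a shift, so that it remains useful in the tails.

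\begin{lemma}\label{lem:post}
There is $\varepsilon=C\lambda/\sqrt n$ such that, with probability at least $1-C/n$, all posterior medians satisfy $|\sqrt n(\tilde\theta_k-\theta_k^0)/\sigma_k-X_k|\le\varepsilon$, and every admissible $\bg$ satisfies
\begin{equation}\label{eq:sandwich}
D_{J^{-\varepsilon}}(X)\subseteq\cD\subseteq D_{J^{\varepsilon}}(X).
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$, omit it from the notation, and write $\Pi$ for the posterior. Let $L(v)$ be the log-likelihood ratio of $\eta^0+v/\sqrt n$ to $\eta^0$. By Bernstein's inequality, outside an event of probability $Ce^{-3\lambda}$,
\[
|\nabla L(0)|\le C\sqrt\lambda,\qquad \|\nabla^2L(0)+\cI\|\le C\sqrt{\lambda/n},\qquad n^{-1}\textstyle\sum_ie_k(Y_{ik})\le C.
\]
Put $\hat v=\cI^{-1}\nabla L(0)$ and $y=v-\hat v$. For $|v|\le\sqrt n/M$, Taylor's theorem gives $\nabla L(v)=-\cI y+O\{(\lambda+|y|^2)/\sqrt n\}$. On this region, the posterior density of $y$ is thus proportional to
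\[
\exp\{-y^\top\cI y/2+R(y)\},\qquad |R(y)|\le C|y|(\lambda+|y|^2)/\sqrt n.
\]
Choose a constant $r\le1/M$ so small that $|R(y)|\le|y|^2/(4M)$ when $|y|\ge\sqrt\lambda$ and $|v|\le r\sqrt n$.

By (A3), Fubini's theorem and Markov's inequality, the prior integral of the likelihood ratio over $|\eta-\eta^0|>r$ is at most $e^{-cn}$, except with probability $Ce^{-cn}\le Ce^{-3\lambda}$. Its integral over $|v|\le1$ is at least $cn^{-M/2}e^{-C\sqrt\lambda}$. Together with the bound on $R$, this shows that $\mathcal B=\{|y|\le C_0\sqrt\lambda\}$ has posterior probability at least $1-Ce^{-3\lambda}$ for a suitable constant $C_0$. The same is true of its probability under $Q=N(0,\cI^{-1})$. The exceptional events for all $k$ have total probability at most $C/n$.

Let $\varepsilon_0=\lambda/\sqrt n$. On $\mathcal B$, the density of $\Pi(\cdot\mid\mathcal B)$ with respect to $Q$ lies between $\exp\{\pm C\varepsilon_0(1+|y|)\}$. Under $Q$, the variable $N=\nabla g^\top y/\sigma$ is standard normal, and $|y|\le C|N|+|y^\perp|$ for a normal vector $y^\perp$ that is independent of $N$ and has bounded covariance. For $z\ge0$, integrating out $y^\perp$ and completing the square gives
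\[
e^{-C\varepsilon_0}\Phi(-z-C\varepsilon_0)-Ce^{-3\lambda}\le\Pi(N>z\mid\mathcal B)\le e^{C\varepsilon_0}\Phi(-z+C\varepsilon_0).
\]
Since $(\log\Phi)'\ge c$ on $(-\infty,1]$, the factors $e^{\pm C\varepsilon_0}$ can be absorbed into the shifts. The same bounds hold for $-N$. On $\mathcal B$, we also have $\sqrt n(\theta-\theta^0)/\sigma=X+N+O(\varepsilon_0)$. Hence, for some $\varepsilon_1=C\varepsilon_0$ and all real $z$,
\begin{equation}\label{eq:levy}
\Phi(z-X-\varepsilon_1)-Ce^{-3\lambda}\le\Pi\{\sqrt n(\theta-\theta^0)/\sigma\le z\}\le\Phi(z-X+\varepsilon_1)+Ce^{-3\lambda}.
\end{equation}
Taking $z=X\pm2\varepsilon_1$ proves the claim about medians.

Now consider a two-sided hypothesis. Let $w$ be the half-length of $(a(\delta_L)\sqrt n,a(\delta_U)\sqrt n)$, and let $x$ be the distance from $X$ to its midpoint. Put $G(w,x)=\Phi(w-x)-\Phi(-w-x)$. By \eqref{eq:levy},
\[
G(w-\varepsilon_1,x)-Ce^{-3\lambda}\le P^{(n)}\le G(w+\varepsilon_1,x)+Ce^{-3\lambda}.
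\]
The half-length $x^*$ of $J$ solves $G(w,x^*)=\gamma$, and $w,x^*\ge1/(2M)$. Direct differentiation and the bound $\Phi(-|z|)\le C\phi(z)$ give
\[
-\partial_xG=\tanh(wx)\,\partial_wG,\qquad \partial_wG=\phi(w-x)+\phi(w+x)\ge c\min\{G,1-G\}.
\]
For a large constant $C_1$, the logit of $G(w-u,x^*-C_1u)$ therefore has derivative at least $c$ in $u$ on $[-\varepsilon_1,\varepsilon_1]$. At $u=\pm\varepsilon_1$, the value of $G$ differs from $\gamma$ by at least $c\varepsilon_1e^{-\lambda}$, which exceeds $Ce^{-3\lambda}$. Since $G$ decreases in $x\ge0$, we get $P^{(n)}>\gamma$ if $x\le x^*-C_1\varepsilon_1$ and $P^{(n)}<\gamma$ if $x\ge x^*+C_1\varepsilon_1$. For a one-sided hypothesis, the same argument applies to $G(w,x)=\Phi(w-x)$ with $x=\pm X$. In that case $-\partial_xG=\partial_wG$, so no length condition is needed.
\end{proof}

\subsection{Normal estimates for the harmonic number}

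For $x\in\mathbb R^K$, let $D(x)=\{k:x_k\ge0\}$. For $A\subseteq[K]$, let
\[
H(A)=\sum_{i=1}^{|A|}\frac1i\le2\lambda,\qquad h_{\cN}(A)=\frac{|A\cap\cN|}{\max\{|A|,1\}}.
\]
From now on, $\cN$ may be any subset of $[K]$, and $h$ denotes either $H$ or $h_{\cN}$. If $j\notin A$ and $a=|A|$, then
\begin{equation}\label{eq:incr}
h(A\cup\{j\})-h(A)=\chi_{j0}\,\mathbb I\{a=0\}+\sum_{k\in A}\frac{\chi_{jk}}{a(a+1)}.
\end{equation}
Here $\chi_{jk}=1$ for $H$, and $\chi_{jk}=\mathbb I\{j\in\cN\}-\mathbb I\{k\in\cN\}$ for $h_{\cN}$, including when $k=0$. Since $|\chi_{jk}|\le1$,
\begin{equation}\label{eq:dom}
|h(A')-h(A)|\le H(A')-H(A)\qquad\text{for }A\subseteq A'.
\end{equation}

We first consider independent noise. Let $G$ now denote a standard normal vector in $\mathbb R^K$. For $\tau>0$, put
\[
\Phi_k=\Phi(x_k/\tau),\quad \phi_k=\tau^{-1}\phi(x_k/\tau),\quad \mu=1+\sum_k\Phi_k,\quad S_0(x)=\sum_j\partial_j\E H(D(x+\tau G)).
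\]
The $j$th term of $S_0$ is $\phi_j\E(1+R_j)^{-1}=\phi_j\int_0^1\prod_{l\ne j}(1-p\Phi_l)\,dp$, where $R_j=|D(x+\tau G)\setminus\{j\}|$. Jensen's inequality, the bound $1-u\le e^{-u}$, and the Mills ratio bound $\phi(z)\le(1+|z|)\Phi(z)$ applied for $|z|\le4\sqrt\lambda$ give, in turn,
\begin{equation}\label{eq:S0}
\mu^{-1}\sum_j\phi_j\le S_0(x)\le e^2\mu^{-1}\sum_j\phi_j\le C\sqrt\lambda/\tau.
\end{equation}

The next lemma allows dependence. Its proof combines the normal-cone argument of \citet{nazarov} with the random sampling device of \citet{clarkson}. We write $\one$ for the vector of ones.

\begin{lemma}\label{lem:gauss}
Let $W\sim N(0,\Gamma)$, where $\Gamma$ is a $K\times K$ correlation matrix, and let $\mathcal H(z)=\E H(D(z+W))$.
\begin{enumerate}
\item[(a)] For $u\ge0$, $\mathcal H(z+u\one)-\mathcal H(z)\le\Lambda u$ with $\Lambda=C\lambda^{3/2}$. If the eigenvalues of $\Gamma$ are at least $1/(2M)$, one may take $\Lambda=C\lambda^{1/2}$.
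\item[(b)] If $\Gamma$ is nonsingular, then $s=\sum_k\partial_k\mathcal H$ satisfies
\[
|z\cdot\nabla s(z)|\le C\lambda\Bigl\{s(z)+\int_0^1s(z-u\lambda^{-1/2}\one)\,du\Bigr\}+C/n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\Gamma$ is nonsingular. For $T\subseteq[K]$ of size $i\in\{1,2\}$, put $Q_T=z_T^\top\Gamma_{TT}^{-1}z_T$ and $R_T=|D(z+W)\setminus T|$, and define
\[
E_T=\E\Bigl[\int_0^1p^{i-1}(1-p)^{R_T}dp\Bigm|z_T+W_T=0\Bigr].
\]
The integral equals $1/(1+R_T)$ for $i=1$ and $1/\{(1+R_T)(2+R_T)\}$ for $i=2$. Let $\vartheta_T=1$ for $i=1$, and $\vartheta_T=\arccos\Gamma_{kl}$ for $T=\{k,l\}$. We claim that
\begin{equation}\label{eq:cones}
\sum_{|T|=i,\ Q_T\le16\lambda}\vartheta_Te^{-Q_T/2}E_T\le C\lambda^{i/2}\{\mathcal H(z)-\mathcal H(z-\lambda^{-1/2}\one)\}.
\end{equation}

Write $W_k=v_k\cdot G$ with linearly independent unit vectors $v_k$. For $U\subseteq[K]$, consider the polyhedron $\{g:z_l+v_l\cdot g\le0\text{ for }l\in U\}$. For $T\subseteq U$, take the face on which exactly the constraints in $T$ are active. Add to its points all vectors $\sum_{k\in T}t_kv_k$ with $t_k>0$ and length less than $\lambda^{-1/2}$. The resulting sets are disjoint for distinct $T$, because the nearest point of the polyhedron is unique. Each lies in the event that $U$ meets $D(z+W)$ but does not meet $D(z-\lambda^{-1/2}\one+W)$.

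The normal measure of such a set factorizes over the span of $\{v_k\}_{k\in T}$ and its orthogonal complement. One factor is the conditional probability, given $z_T+W_T=0$, that $U\setminus T$ does not meet $D(z+W)$. The other is the measure of a segment of length $\lambda^{-1/2}$, or of a sector with that radius and angle $\vartheta_T$, whose apex has squared norm $Q_T$. If $Q_T\le16\lambda$, this factor is at least $c\lambda^{-i/2}\vartheta_Te^{-Q_T/2}$. Now let $U$ contain each index independently with probability $p$, take expectations, and integrate against $dp/p$. Since $H(A)=\int_0^1\{1-(1-p)^{|A|}\}\,dp/p$, this proves \eqref{eq:cones}.

We have $s_k:=\partial_k\mathcal H=\phi(z_k)E_{\{k\}}$. Thus \eqref{eq:cones} gives $s\le C\lambda^{3/2}+Ke^{-8\lambda}$, which proves the first claim in (a). It extends to singular $\Gamma$ by weak convergence, since $H(D(z+\cdot))$ is almost surely continuous at $W$. For the second claim, write $W=W'+\tau G$ with independent terms and $\tau^2=1/(2M)$, condition on $W'$, and use \eqref{eq:S0}.

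For (b), the conditional mean of $z_l+W_l$ given $z_k+W_k=0$ is $z_l-\Gamma_{kl}z_k$. Therefore
\[
\partial_ks=\sum_l\partial_ls_k=-z_ks_k-\sum_{l\ne k}(1-\Gamma_{kl})\frac{e^{-Q_{\{k,l\}}/2}}{2\pi\sqrt{1-\Gamma_{kl}^2}}E_{\{k,l\}}.
\]
Multiply by $z_k$ and sum over $k$, so that each unordered pair receives the factor $z_k+z_l$. We have $|z_k+z_l|\le\{2(1+\Gamma_{kl})Q_{\{k,l\}}\}^{1/2}$ by the Cauchy--Schwarz inequality, and $\{2(1-\Gamma_{kl})\}^{1/2}\le\vartheta_{\{k,l\}}$. Hence
\[
|z\cdot\nabla s|\le\sum_kz_k^2s_k+\sum_{|T|=2}\sqrt{Q_T}\,\vartheta_Te^{-Q_T/2}E_T.
\]
The terms with $z_k^2>16\lambda$ or $Q_T>16\lambda$ total at most $CK^2e^{-4\lambda}\le C/n$. The other terms of the first sum total at most $16\lambda s$. For the other terms of the second, apply \eqref{eq:cones} and write the difference of $\mathcal H$ as an integral of $s$.
\end{proof}

\subsection{A log-concave decomposition}

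In this subsection and the next, $\Sigma$ is any correlation matrix, $Z\sim N(0,\Sigma)$, and $\Lambda\ge\sqrt\lambda$ is its constant from Lemma \ref{lem:gauss}(a). Let $B\ge1$, and suppose that
\[
\tau=40B\sqrt{\lambda/n}\le1.
\]
For a function $f_0$, write $f_t(x)=\E f_0(x+\sqrt tZ)$. We apply this notation to $S_0$ and to $F_0(x)=\E h(D(x+\tau G))$. \citet{lopes} use this two-stage smoothing for orthant indicators.

Introduce indices $\alpha=(j,k,U)$ with weights $\nu_\alpha$ as follows. For distinct $j,k\in[K]$ and $U\subseteq[K]\setminus\{j,k\}$, let $\nu_\alpha=\int_0^1p^{1+|U|}(1-p)^{K-2-|U|}dp$. For $k=0$ and $U=[K]\setminus\{j\}$, let $\nu_\alpha=1$. Then $\sum_\alpha\nu_\alpha\le K^2$. With $\Phi_0=1$ and $\chi_\alpha=\chi_{jk}$, define
\[
w_{\alpha,0}(x)=\phi_j\Phi_k\prod_{l\in U}(1-\Phi_l).
\]
Equation \eqref{eq:incr} and the identity $1/\{a(a+1)\}=\int_0^1p(1-p)^{a-1}dp$ yield
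\begin{equation}\label{eq:decomp}
\partial_jF_t=\sum_{\alpha:\,j(\alpha)=j}\nu_\alpha\chi_\alpha w_{\alpha,t},\qquad S_t=\sum_\alpha\nu_\alpha w_{\alpha,t}.
\end{equation}
Each $w_{\alpha,t}$ is smooth, takes values in $(0,1/\tau]$, and is log-concave because marginals of log-concave functions are log-concave \citep{prekopa}. Put
\[
\omega_\alpha=Bn^{-1/2}\|\nabla\log w_{\alpha,t}\|_1,\qquad V_\alpha=(\nabla\log w_{\alpha,t})^\top\Sigma\,\nabla\log w_{\alpha,t}.
\]
Finally, with $b_t=\{(t+\tau^2)/\lambda\}^{1/2}$, let
\[
\bar S_t(x)=1+S_t(x)+\int_0^1\{S_t(x-ub_t\one)+S_t(x-ub_0\one)\}\,du.
\]

\begin{lemma}\label{lem:smooth}
For all $t>0$ and $x\in\mathbb R^K$,
\begin{gather}
|2t\,\partial_tF_t+x\cdot\nabla F_t|\le C\tau\sqrt\lambda\,\bar S_t,\label{eq:dil}\\
|\partial_tS_t|+\sum_\alpha\nu_\alpha w_{\alpha,t}e^{\omega_\alpha}V_\alpha+\sum_\alpha\nu_\alpha|\partial_tw_{\alpha,t}|\le C\lambda\bar S_t/t.\label{eq:three}
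\end{gather}
\end{lemma}

\begin{proof}
For $f=F$ or $f=S$, and $y=x+\sqrt tZ$, the chain rule gives
\begin{equation}\label{eq:chain}
2t\,\partial_tf_t(x)+x\cdot\nabla f_t(x)=\E\{y\cdot\nabla f_0(y)\}.
\end{equation}
Splitting the coordinates according to whether $|y_j|\le4\tau\sqrt\lambda$ gives $|y\cdot\nabla F_0(y)|\le4\tau\sqrt\lambda S_0(y)+CKe^{-4\lambda}$. Since $\tau\ge n^{-1/2}$, this proves \eqref{eq:dil}. The matrix $\tau^2I+t\Sigma$ is $t+\tau^2$ times a nonsingular correlation matrix. After rescaling, Lemma \ref{lem:gauss}(b) therefore bounds both $x\cdot\nabla S_t(x)$ and $y\cdot\nabla S_0(y)$. By \eqref{eq:chain}, $|\partial_tS_t|\le C\lambda\bar S_t/t$.

For the second term in \eqref{eq:three}, we first prove that
\begin{equation}\label{eq:tilt}
w_{\alpha,t}e^{2\omega_\alpha}\le C/\tau,\qquad\sum_\alpha\nu_\alpha w_{\alpha,t}e^{2\omega_\alpha}\le C(1+S_t).
\end{equation}
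The vector $\nabla\log w_{\alpha,t}(x)$ is the mean of $\nabla\log w_{\alpha,0}(y)$ when the law of $y$ is reweighted by $w_{\alpha,0}(y)/w_{\alpha,t}(x)$. By Jensen's inequality, it suffices to prove \eqref{eq:tilt} at $t=0$.

Put $\delta=2B/(\tau\sqrt n)=1/(20\sqrt\lambda)$ and $z=x/\tau$. Then $w_{\alpha,0}e^{2\omega_\alpha}$ is a product of factors that satisfy
\begin{gather*}
\phi_je^{\delta|z_j|}\le C(\phi_j+1/K),\qquad \Phi_ke^{\delta\phi(z_k)/\Phi_k}\le C(\Phi_k+1/K),\\
(1-\Phi_l)e^{\delta\phi(z_l)/(1-\Phi_l)}\le1-\Phi_l+\delta\phi(z_l)e^{\delta(1+|z_l|)}\le1-\Phi_l/2+C/K,
\end{gather*}
where the second factor is absent if $k=0$. These bounds follow from the Mills ratio bound by separating arguments of size at most $4\sqrt\lambda$ from larger ones. In the last bound, $\delta(1+|z_l|)\le1/4$ in the first case, and $e^{1/4}/4<1/2$. The first part of \eqref{eq:tilt} follows. Summing over $U$, $k$ and $j$, in that order, bounds the sum in \eqref{eq:tilt} by
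\[
C\Bigl(1+\sum_j\phi_j\Bigr)\Bigl\{\mu\int_0^1pe^{-p\mu/2}dp+e^{-\mu/2}\Bigr\}\le\frac C\mu\Bigl(1+\sum_j\phi_j\Bigr).
\]
By \eqref{eq:S0}, this proves the second part.

Next write $Z=\Sigma^{1/2}G'$ with $G'$ standard normal, and let $v$ be the mean of $G'$ under the same reweighting. Integration by parts gives $v=\sqrt t\,\Sigma^{1/2}\nabla\log w_{\alpha,t}$, so $|v|^2=tV_\alpha$. The reweighting factor is at most $1/(\tau w_{\alpha,t})$. Jensen's inequality for $e^{v\cdot G'}$ thus gives $|v|^2\le|v|^2/2-\log(\tau w_{\alpha,t})$, that is,
\[
V_\alpha\le\frac2t\log\frac1{\tau w_{\alpha,t}}.
\]
By \eqref{eq:tilt}, the indices with $\tau w_{\alpha,t}\ge e^{-12\lambda}$ contribute at most $C\lambda(1+S_t)/t$ to the second term in \eqref{eq:three}. For any other index, \eqref{eq:tilt} gives $w_{\alpha,t}e^{\omega_\alpha}\le C\tau^{-1}(\tau w_{\alpha,t})^{1/2}$, and hence $w_{\alpha,t}e^{\omega_\alpha}V_\alpha\le Ce^{-3\lambda}/(\tau t)$. These indices have total weight at most $K^2$, so they contribute at most $C/t$.

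Finally, log-concavity gives $\partial_tw_{\alpha,t}=\frac12\operatorname{tr}(\Sigma\nabla^2w_{\alpha,t})\le\frac12w_{\alpha,t}V_\alpha$. Thus $|\partial_tw_{\alpha,t}|\le w_{\alpha,t}V_\alpha-\partial_tw_{\alpha,t}$. By \eqref{eq:decomp}, the third term in \eqref{eq:three} is at most the sum of the first two.
\end{proof}

\subsection{Normal approximation of the FDR}

The following proposition is the core of the proof. Its special case $h=h_{[K]}$ is a bound over orthants, for which we claim no novelty. We use Lindeberg's replacement method with induction on the sample size, and we average over shifts as in the mixed smoothing of \citet{cck}.

\begin{proposition}\label{prop}
Let $X$ be $n^{-1/2}$ times the sum of $n\ge3$ independent copies of a centred random vector with unit variances, correlation matrix $\Sigma$ and entries bounded by $B$. If $\lambda\ge\log(Kn)$, then for $h=H$ and every $h=h_{\cN}$,
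\[
\sup_x\bigl|\E h(D(x+X))-\E h(D(x+Z))\bigr|\le C\Lambda d_n,\qquad d_n=\frac{B\lambda\log n}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Keep $\lambda$ and the law of the random vector fixed. Let $\rho_n$ be the largest value of the left side over $h$. We prove $\rho_n\le C_*\Lambda d_n$ by induction, where the constants $C$ below do not depend on $C_*$. If $\tau>1$, then $\Lambda d_n\ge\lambda/40$, and the bound $\rho_n\le2\lambda$ suffices. This covers all $n<1600$. We now assume $\tau\le1$ and write $X=\xi_1+\dots+\xi_n$, where $\|\xi_i\|_\infty\le B/\sqrt n$.

\emph{Step 1: adding one summand.} Fix $x$ and $t\ge\tau^2$, and let $\xi$ be one summand. For an index $\alpha$, put $w=w_{\alpha,t}(x)$ and $y=\xi\cdot\nabla\log w_{\alpha,t}(x)$, and define
\[
r_\alpha(u)=w_{\alpha,t}(x+u\xi)-w(1+uy),\qquad0\le u\le1.
\]
By log-concavity, $w_{\alpha,t}(x+u\xi)=we^{uy-\ell(u)}$, where $\ell$ is nonnegative and nondecreasing. Thus
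\[
r_\alpha(u)=w(e^{uy}-1-uy)-g(u),\qquad g(u)=we^{uy}\{1-e^{-\ell(u)}\}\ge0,
\]
and the first term lies between $0$ and $wy^2e^{|y|}$. If $|y|\le1$, then $g(u)\le3g(1)$. If $|y|>1$, then $g(u)\le wy^2e^{|y|}$. Since $0\le g(1)\le wy^2e^{|y|}-r_\alpha(1)$, in both cases
\begin{equation}\label{eq:rem}
|r_\alpha(u)|\le5wy^2e^{|y|}-3r_\alpha(1).
\end{equation}
By \eqref{eq:decomp}, the remainder in the second-order Taylor expansion of $F_t(x+\xi)$ about $x$ is
\[
\int_0^1\sum_\alpha\nu_\alpha\chi_\alpha\xi_{j(\alpha)}r_\alpha(u)\,du,
\]
where $\xi_{j(\alpha)}$ denotes a coordinate of $\xi$. Moreover, $|y|\le\omega_\alpha$, $\E y^2=V_\alpha/n$, and $\sum_\alpha\nu_\alpha\E r_\alpha(1)=\E S_t(x+\xi)-S_t(x)$. Taking expectations and using \eqref{eq:rem} and \eqref{eq:three}, we obtain
\begin{equation}\label{eq:step1}
\Bigl|\E F_t(x+\xi)-F_t(x)-\frac{\partial_tF_t(x)}n\Bigr|\le\frac B{\sqrt n}\Bigl[\frac{C\lambda\bar S_t(x)}{nt}+3\{S_t(x)-\E S_t(x+\xi)\}\Bigr].
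\end{equation}

\emph{Step 2: adding one normal vector.} Put $t'=t+1/n$ and
\[
\mathcal R_t(x)=\frac{\bar S_t(x)}{nt}+\int_t^{t'}\frac{\bar S_u(x)}u\,du.
\]
For $u\in[t,t']$, let $L_u$ be the sum of $x_j\partial_jF_u(x)$ over those $j$ with $|x_j|\le8\sqrt{t\lambda}$. The $N(0,u+\tau^2)$ density at $x_j$ bounds $|\partial_jF_u(x)|$, and $u+\tau^2\le3t$. The omitted terms therefore total at most $CKe^{-4\lambda}$, and \eqref{eq:dil} gives
\[
|\partial_uF_u+L_u/(2u)|\le C\tau\sqrt\lambda\,\bar S_u/u.
\]
By \eqref{eq:decomp} and \eqref{eq:three}, $|\partial_u(L_u/u)|\le C\lambda^{3/2}u^{-3/2}\bar S_u$. Both $\tau\sqrt\lambda$ and $\lambda^{3/2}/(n\sqrt u)$ are at most $CB\lambda/\sqrt n$. Integrating $\partial_uF_u-\partial_tF_t$ over $[t,t']$ now yields
\[
|F_{t'}(x)-F_t(x)-n^{-1}\partial_tF_t(x)|\le CB\lambda n^{-1/2}\mathcal R_t(x).
\]
Also, $S_t\le S_{t'}+C\lambda\mathcal R_t$ by \eqref{eq:three}. Combining these bounds with \eqref{eq:step1} gives
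\begin{equation}\label{eq:step2}
|\E F_t(x+\xi)-F_{t'}(x)|\le\frac{CB\lambda}{\sqrt n}\mathcal R_t(x)+\frac{3B}{\sqrt n}\{S_{t'}(x)-\E S_t(x+\xi)\}.
\end{equation}

\emph{Step 3: summation.} Put $X^{(i)}=\xi_1+\dots+\xi_i$ and $t_i=\tau^2+(n-i)/n$. Apply \eqref{eq:step2} at $t=t_i$ and the point $x+X^{(i-1)}$, take expectations, and sum over $i$. The terms in braces telescope to $S_{1+\tau^2}(x)-\E S_{\tau^2}(x+X)$, which is at most $\Lambda$ by Lemma \ref{lem:gauss}(a). Therefore
\begin{equation}\label{eq:sum}
|\E F_{\tau^2}(x+X)-F_{1+\tau^2}(x)|\le\frac{CB\lambda}{\sqrt n}\sum_{i=1}^n\E\mathcal R_{t_i}(x+X^{(i-1)})+\frac{3B\Lambda}{\sqrt n}.
\end{equation}
Let $\bar\rho=\max_{n/2\le i<n}\rho_i$. For $\varepsilon>0$, $u\ge t_i$ and every $x$, we claim that
\begin{equation}\label{eq:avg}
\frac1\varepsilon\int_0^\varepsilon\E S_u(x+v\one+X^{(i-1)})\,dv\le\sqrt2\Lambda+2\bar\rho/\varepsilon.
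\end{equation}
If $i-1<n/2$, then $u\ge1/2$, so $S_u\le\sqrt2\Lambda$. Otherwise, the integral is the difference of two expectations of $H$. Condition on the smoothing noise and replace $X^{(i-1)}$ by a $N(0,(i-1)\Sigma/n)$ vector in each. Since $D$ is invariant under positive scaling, this costs at most $2\bar\rho$. Lemma \ref{lem:gauss}(a) then gives \eqref{eq:avg}.

Because \eqref{eq:avg} is uniform in $x$, it also holds for $\bar S_u$ up to a constant factor. Further, $\sum_i1/(nt_i)\le C\log n$. It follows that the average of the left side of \eqref{eq:sum} over the points $x+v\one$, with $v$ in any interval of length $\varepsilon$, is at most $Cd_n(\Lambda+\bar\rho/\varepsilon)$.

\emph{Step 4: removing the smoothing.} Take $\varepsilon=C_2d_n$ with $C_2\ge160$, so that $\varepsilon\ge4\tau\sqrt\lambda$. The noise in $F_{\tau^2}$ has coordinate variances $2\tau^2$, so its largest coordinate exceeds $\varepsilon$ in absolute value with probability at most $2Ke^{-4\lambda}$. By \eqref{eq:dom}, both $f=H$ and $f=H+h$ are increasing set functions. Averaging over $v\in[\varepsilon,2\varepsilon]$ and using Step 3, we get
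\[
\E f(D(x+X))\le\E f(D(x+3\varepsilon\one+Z))+Cd_n(\Lambda+\bar\rho/\varepsilon)+C/n.
\]
Averaging over $[-2\varepsilon,-\varepsilon]$ gives the corresponding lower bound. Lemma \ref{lem:gauss}(a) removes the shifts at a cost of $C\Lambda\varepsilon$. Since $h=(H+h)-H$, and $\bar\rho\le\sqrt2C_*\Lambda d_n$ by induction,
\[
\rho_n\le C(C_2+C_*/C_2)\Lambda d_n,
\]
with $C$ independent of $C_2$. Choose $C_2\ge2C$ and then $C_*\ge\max\{2CC_2,80\}$ to complete the induction.
\end{proof}

\subsection{Completion of the proof}

We return to $X_k=n^{-1/2}\sum_i\psi_k(Y_i)$ and the assumption $\Delta\le c$.

\begin{lemma}\label{lem:final}
Let $J_1,\dots,J_K$ be closed half-lines or, if $\kappa$ includes the term for two-sided hypotheses, closed half-lines and bounded closed intervals of length at least $1/M$. Suppose that a random set $\cD$ satisfies \eqref{eq:sandwich} with $\varepsilon=C\lambda/\sqrt n$ and probability at least $1-C/n$. Then, for every $\cN$,
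\[
|\E h_{\cN}(\cD)-\E h_{\cN}(D_J(Z))|\le C\Delta.
\]
\end{lemma}

\begin{proof}
If the scores are bounded, then $|\psi_k|\le C$, and we put $B=C$, $\tilde X=X$ and $\tilde Z=Z$. Otherwise, multiply $\psi_k(Y_i)$ by $\mathbb I\{e_k(Y_{ik})\le40M\lambda\}$, then centre it and rescale it to variance one. The result is bounded by $B=C\lambda$ and, by (A1), lies within $Ce^{-10\lambda}$ of $\psi_k(Y_i)$ in $L^2$. Let $\tilde X$ be the corresponding normalized sum, with correlation matrix $\tilde\Sigma$. In operator norm,
\[
\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|^2\le\|\tilde\Sigma-\Sigma\|\le CKe^{-10\lambda}.
\]
Couple $Z=\Sigma^{1/2}G$ with $\tilde Z=\tilde\Sigma^{1/2}G$. By Chebyshev's inequality, $\|\tilde X-X\|_\infty$ and $\|\tilde Z-Z\|_\infty$ are at most $n^{-1/2}$, except with probability $C/n$. If the eigenvalues of $\Sigma$ are at least $1/M$, those of $\tilde\Sigma$ are at least $1/(2M)$.

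Put $u=\varepsilon+n^{-1/2}$. We claim that, for $I=J^{\pm u}$ and $h\in\{H,h_{\cN}\}$,
\begin{equation}\label{eq:two}
|\E h(D_I(\tilde X))-\E h(D_I(\tilde Z))|\le C\Delta,\qquad
\E H(D_{J^u}(\tilde Z))-\E H(D_{J^{-u}}(\tilde Z))\le C\Delta.
\end{equation}
For half-lines, these follow from Proposition \ref{prop} and Lemma \ref{lem:gauss}(a) after changing the signs of some coordinates.

If some intervals are bounded, their lengths in $J^{\pm u}$ are at least $1/(2M)$. Split the summands into $L=\lceil C_3\lambda\rceil$ blocks with sizes between $n/(2L)$ and $2n/L$. The quantity $B\lambda/\sqrt n$ is small. For large $C_3$, Bernstein's inequality therefore shows that a block sum has all coordinates smaller than $1/(4M)$ in absolute value, except with probability $2Ke^{-4\lambda}$. The same holds for a normal vector with the same covariance.

Replace the blocks by such normal vectors one at a time, conditioning on the sum $y$ of all other blocks. Extend $I_k$ to the half-line that retains its endpoint nearest to $y_k$. The added points are at distance at least $1/(4M)$ from $y_k$, so the extension changes nothing outside the exceptional events. By Proposition \ref{prop}, each replacement costs at most $C\sqrt L\,\Lambda d_n+C\lambda Ke^{-4\lambda}$. The total is at most $C\lambda^{3/2}\Lambda d_n\le C\Delta$. For the second bound in \eqref{eq:two}, condition on all but one normal block and extend the intervals in the same way. Lemma \ref{lem:gauss}(a) gives the bound $C\sqrt L\,\Lambda u+C/n\le C\Delta$.

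Except with probability $C/n$, the set $\cD$ lies between $D_{J^{-u}}(\tilde X)$ and $D_{J^u}(\tilde X)$, and $D_J(Z)$ lies between $D_{J^{-u}}(\tilde Z)$ and $D_{J^u}(\tilde Z)$. By \eqref{eq:dom} and \eqref{eq:two}, both expectations in the lemma are within $C\Delta$ of $\E h_{\cN}(D_{J^{-u}}(\tilde Z))$.
\end{proof}

The discoveries of the proxy form the set $D_J(Z)$. Lemmas \ref{lem:post} and \ref{lem:final} therefore prove the bound for the FDR in Theorem \ref{thm1}. For part (a), apply them to the metrics in $T$, with the same $\lambda$ and with $\cN=T$. The assumptions pass to this subcollection, and $h_T(A)=\mathbb I\{A\ne\varnothing\}$ for $A\subseteq T$. Average power is an average of marginal discovery probabilities, so its bound follows from (a) with $|T|=1$. \qed

\section{Proof of Corollary \ref{cor1}}

Put $\Delta'=\lambda^\kappa\log n_+/\sqrt{n_-}$. We may assume that $\Delta'\le c$, since otherwise we can make $\epsilon>1$. Fix a data generation process and a candidate $(n,\bg)$, with intervals $J_k$. Algorithm \ref{alg} uses the set $D_J(\hat X)$. By the claim about medians in Lemma \ref{lem:post}, this set satisfies \eqref{eq:sandwich} at sample size $n_0$. Apply Lemma \ref{lem:final} at that size, both to all metrics and to each metric separately. It shows that the two simulated ratios have expectations within $C\Delta'$ of $\FDR^*$ and $\Pow^*$ for the candidate. By Theorem \ref{thm1}, they are also within $C\Delta'$ of $\FDR$ and $\Pow$.

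Now integrate over $\Psi$. Hoeffding's inequality and a union bound show that, with probability at least $1-\zeta$, all $2|\mathcal G|$ estimates are within $\epsilon$ of the exact Bayesian operating characteristics. Both conclusions hold on this event. \qed

\section{Proof of Theorem \ref{thm2}}

Rewriting a hypothesis about the lift as the equivalent hypothesis about the log ratio leaves its exact posterior probability unchanged, but it changes the proxy. We construct two versions of one experiment whose values of $\FDR^*$ differ. They have the same $\FDR$, so one version has an error of at least half that difference.

When $\pi_A=\pi_B=1/2$, the lift and the log ratio both have $\theta^0=0$ and $\sigma^2=2$, and they share the function $\psi$. Metrics based on the same outcome thus share one coordinate of $Z$. For $x>0$, we use two kinds of metric.
\begin{itemize}
\item A \emph{true metric at $x$} tests whether the lift exceeds $-\sqrt{2/n}$, with threshold $\Phi(x+1)$. It is the same in both versions, and the proxy discovers it when $Z_k\ge x$.
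\item A \emph{false metric at $x$} tests whether the log ratio exceeds $x\sqrt{2/n}$, with threshold $1/2$. In the log version, the proxy discovers it when $Z_k\ge x$. In the lift version, the cutoff is
\[
\sqrt{n/2}\,\{\exp(x\sqrt{2/n})-1\}\ge x+x^2/\sqrt{2n}.
\]
\end{itemize}
Passing to the lift version can only remove false discoveries, so it never increases the false discovery proportion of the proxy. It suffices to find an event on which this proportion falls by a constant.

For (a), take $N=\lfloor\sqrt K\rfloor$ independent outcomes. Put $z=\Phi^{-1}(1-1/N)$ and $L=\lfloor\log_2N\rfloor-2$. For large $K$, both $z^2$ and $L$ are of order $\log K$. For each outcome and each $i=1,\dots,L$, include $2^i$ true metrics and $2^i$ false metrics at $z_i=z+i/(Lz)$. This uses at most $N2^{L+2}\le K$ metrics. Let the remaining ones be false metrics at $z+3/z$, based on any of the outcomes. The thresholds lie in the stated range because $\Phi(-z-2)=K^{-1/2+o(1)}$.

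Let $u=\min\{1/(Lz),z^2/\sqrt{2n}\}$. Consider the event that exactly one of the $N$ independent normal variables exceeds $z$, and that it lies in $[z_i,z_i+u)$ for some $i$. In the log version, the false discovery proportion is then $1/2$. In the lift version, there are $2^{i+1}-2$ true discoveries and at most $2^i-2$ false ones, so the proportion is at most $1/3$. Since $\phi(z)\ge z/N$, the event has probability at least
\[
N(1-1/N)^{N-1}Lu\,\phi(z+2/z)\ge cLuz\ge c\min\{1,(\log K)^{5/2}/\sqrt n\}.
\]

For (b), take $K$ independent outcomes, each with one false metric at $z=\Phi^{-1}(1-1/K)$. Let $u=\min\{1/z,z^2/\sqrt{2n}\}$. If exactly one normal variable exceeds $z$ and it lies in $[z,z+u)$, the false discovery proportion falls from $1$ to $0$. By the same calculation, this event has probability at least $cuz\ge c\min\{1,(\log K)^{3/2}/\sqrt n\}$. \qed

\end{document}
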